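# A Short Proof of Evolutionary Implementation with Concave Aggregate Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sandholm (2005) considers a continuum of agents with finitely many actions and finitely many additively separable types. He shows that if total common payoffs are concave, then pricing each action at its current marginal externality makes the set of efficient states globally stable under all admissible evolutionary dynamics. We give a short, self-contained proof of this theorem that uses neither Kuhn-Tucker conditions nor the theory of limit sets. A single inequality yields convergence, Lyapunov stability, and, for each type distribution and each admissible dynamic, a time by which all solutions have entered a given neighborhood of the efficient set for good.

JEL Classification Numbers: C72, C73, D62, D82

## 1. Introduction

A toll can be correct in equilibrium and still fail in practice. To compute it, the planner may need to know preferences that he cannot observe. And drivers who start far from the equilibrium may never find it.

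Sandholm (2005) shows that one device overcomes both difficulties: charge for each action the marginal externality that it creates at the *current* state. In his model, actions and types are finite in number, and payoffs are the sum of a common term and a privately known idiosyncratic term. Behavior follows any *admissible* dynamic, meaning a Lipschitz continuous, feasible law of motion that is positively correlated with payoffs and that stops only at Nash equilibria. His main theorem states that if total common payoffs are concave, these prices make the set of efficient states globally stable, whatever the distribution of types.

The original proof builds on the theory of potential games (Monderer and Shapley (1996), Sandholm (2001)), and it treats Nash equilibrium as a waypoint. A theorem on the limit sets of differential equations shows that solutions approach equilibria, and Kuhn-Tucker theory then identifies equilibria with efficient states. The textbook treatment of potential games in Sandholm (2010) has the same design. Lahkar and Mukherjee (2021) carry the potential game approach to aggregative games, and Zusai (2019) extends the stability theory of potential games to continuous type distributions.

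In this paper, we prove the theorem without asking where solutions accumulate. We look backward from any moment at which play lies outside a given neighborhood of the efficient set. Total utility never falls, so it must have been bounded away from its maximum at all earlier moments. It must therefore have been growing at some minimum rate throughout. This is possible only if play started away from the efficient set and not much time has passed. The first restriction is stability, and the second is convergence.

The ingredients of this argument are not new. That the priced payoffs form the gradient of total utility is Sandholm's observation, and the pricing idea descends from Pigou (1920) and Beckmann, McGuire, and Winsten (1956). Writing equilibrium as a variational inequality is standard (Smith (1979)), as is the tangent inequality for concave functions. Bounding a rate of growth from below on a compact set belongs to Lyapunov's direct method (see the proof of Theorem 4.1 in Khalil (2002)). Sandholm (2005, Lemma A.4) uses such a bound for his discrete time extension, where he derives it from his Kuhn-Tucker characterization of equilibrium. Our contribution is to arrange these elementary facts so that they prove the whole theorem, with no appeal to results from constrained optimization or dynamical systems.

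Section 2 describes the model, and Section 3 states the theorem. Section 4 contains the complete proof. Section 5 records some extensions, Section 6 compares the proof with earlier ones, and Section 7 concludes.

## 2. The Model

The model is that of Sandholm (2005).

### 2.1 Population Games

A unit mass of agents choose among the actions in $S=\{1,\dots,n\}$. Action distributions lie in the simplex $X=\{x\in\mathbf R^S_+:\sum_i x_i=1\}$. At distribution $x$, action $i$ yields the *common payoff* $F_i(x)$. So that partial derivatives make sense, we take $F$ to be defined and $C^2$ on the set $\overline X$ of nonnegative vectors whose total mass lies in an open interval around 1.

Types belong to a finite set $\Theta\subset\mathbf R^S$, and an agent of type $\theta$ who plays $i$ receives $F_i(x)+\theta_i$. A type distribution $\mu$ determines a game $(F,\mu)$, whose set of *population states* is the compact convex set

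$$Z_\mu=\Big\{z\in\mathbf R_+^{\Theta\times S}:\ \sum_i z_{\theta,i}=\mu_\theta\ \text{ for all }\theta\in\Theta\Big\}.$$

State $z$ induces the action distribution $x(z)=\sum_\theta z_\theta$.

### 2.2 Evolutionary Dynamics

Consider a game on $Z_\mu$ in which $V_{\theta,i}(z)$ is the payoff of type $\theta$ from action $i$. State $z$ is a *Nash equilibrium* if $V_{\theta,i}(z)=\max_j V_{\theta,j}(z)$ whenever $z_{\theta,i}>0$. Behavior evolves according to

$$\dot z=g(z),\tag{D}$$

where $g:Z_\mu\to\mathbf R^{\Theta\times S}$. For $a,b\in\mathbf R^S$ with component averages $\bar a$ and $\bar b$, let $Cov(a,b)=\frac1n\sum_i(a_i-\bar a)(b_i-\bar b)$. The dynamic (D) is *admissible* for the game if it meets four conditions.

- **(LC)** $g$ is Lipschitz continuous.
- **(FI)** From each state in $Z_\mu$, (D) has a solution $\{z_t\}_{t\ge0}$ that remains in $Z_\mu$.
- **(PC)** $g(z)\ne0$ implies that $\sum_\theta Cov(g_\theta(z),V_\theta(z))>0$.
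- **(NC)** $g(z)=0$ implies that $z$ is a Nash equilibrium.

## 3. Evolutionary Implementation

### 3.1 The Planner's Problem

Let $\bar F(x)=\sum_i x_iF_i(x)$ denote *total common payoffs*. The planner knows $F$ but not $\mu$, and he evaluates states by their *total utility*

$$\overline U(z)=\bar F(x(z))+\sum_\theta\sum_i z_{\theta,i}\,\theta_i .$$

The *efficient social choice correspondence* is $\phi^*(\mu)=\operatorname{argmax}_{z\in Z_\mu}\overline U(z)$.

### 3.2 Price Schemes and Global Implementation

A *price scheme* $P$ charges $P_i(x)$ for action $i$ at distribution $x$, and so creates the game $(F-P,\mu)$. It *globally implements* $\phi^*$ if for every $\mu$, the set $\phi^*(\mu)$ is globally stable under every dynamic that is admissible for $(F-P,\mu)$.

The original proof establishes global stability in the sense that every solution converges to $\phi^*(\mu)$. We use a more demanding definition. With neighborhoods taken relative to $Z_\mu$, we call a set $E\subseteq Z_\mu$ *globally stable* if for each open neighborhood $O$ of $E$, there are a neighborhood $O'$ of $E$ and a time $T$ such that every solution of (D) satisfies

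- **(GS1)** $z_t\in O$ for all $t\ge0$, provided that $z_0\in O'$;
- **(GS2)** $z_t\in O$ for all $t>T$.

Condition (GS1) is Lyapunov stability. Condition (GS2) is convergence to $E$, uniformly over initial states.

### 3.3 The Optimal Price Scheme

Sandholm's price scheme is

$$P_i^*(x)=-\sum_j x_j\frac{\partial F_j}{\partial x_i}(x).$$

**Theorem 3.1** (Sandholm (2005, Theorem 3.1)): *If $\bar F$ is concave on $X$, then $P^*$ globally implements $\phi^*$.*

## 4. Analysis

Suppose that $\bar F$ is concave on $X$. Fix a type distribution $\mu$ and a dynamic that is admissible for $(F-P^*,\mu)$. The payoffs of this game are

$$V_{\theta,i}(z)=F_i(x(z))-P_i^*(x(z))+\theta_i .$$

Define

$$h(z)=n\sum_\theta Cov(g_\theta(z),V_\theta(z)).$$

The function $h$ is continuous. It is zero where $g=0$, and by (PC) it is positive everywhere else.

### 4.1 The Growth of Total Utility

**Lemma 4.1:** (*i*) *Along every solution of* (D), $\frac{d}{dt}\overline U(z_t)=h(z_t)\ge0$.

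(*ii*) *If $h(z)=0$, then $z$ is efficient.*

*Proof:* Writing $x$ for $x(z)$, the product rule gives

$$\frac{\partial\overline U}{\partial z_{\theta,i}}(z)=F_i(x)+\sum_j x_j\frac{\partial F_j}{\partial x_i}(x)+\theta_i=V_{\theta,i}(z).\tag{1}$$

(*i*) The mass of each type is constant along a solution, so the components of $\dot z_\theta$ sum to zero. Thus $n\,Cov(\dot z_\theta,V_\theta)=\dot z_\theta\cdot V_\theta$. Summing over $\theta$ and using (1), we obtain $h(z_t)=\dot z_t\cdot V(z_t)=\frac d{dt}\overline U(z_t)$.

(*ii*) If $h(z)=0$, then $g(z)=0$, so $z$ is a Nash equilibrium by (NC). Hence for every $y\in Z_\mu$,

$$V(z)\cdot y\ \le\ \sum_\theta\mu_\theta\max_iV_{\theta,i}(z)\ =\ V(z)\cdot z .$$

Since $\bar F$ is concave and $x(\cdot)$ is linear, $\overline U$ is concave on $Z_\mu$ and lies below its tangent planes. By (1),

$$\overline U(y)\ \le\ \overline U(z)+V(z)\cdot(y-z)\ \le\ \overline U(z).\qquad\blacksquare\tag{2}$$

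### 4.2 The Proof of the Implementation Theorem

Let $O$ be an open neighborhood of $\phi^*(\mu)$. We may assume that $O\ne Z_\mu$, since otherwise there is nothing to prove. Define

$$w=\max_{z\in Z_\mu\setminus O}\overline U(z),\qquad c=\min\{h(z):\ z\in Z_\mu,\ \overline U(z)\le w\}.$$

Both extrema are taken over nonempty compact sets. No state outside $O$ is efficient, so $w<\max_{Z_\mu}\overline U$. Lemma 4.1(*ii*) then implies that $c>0$.

Now suppose that a solution lies outside $O$ at time $t$. By Lemma 4.1(*i*), for all $s\in[0,t]$ we have $\overline U(z_s)\le\overline U(z_t)\le w$, and hence $\frac d{ds}\overline U(z_s)\ge c$. Therefore

$$z_t\notin O\quad\Longrightarrow\quad\overline U(z_0)+ct\le w.\tag{3}$$

The inequality in (3) is false if $z_0$ lies in $O'=\{z\in Z_\mu:\overline U(z)>w\}$, which is an open neighborhood of $\phi^*(\mu)$. This proves (GS1). It is also false if $t>T=(w-\min_{Z_\mu}\overline U)/c$. This proves (GS2), and with it the theorem. ∎

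## 5. Extensions

### 5.1 Unique Implementation

The proof used no characterization of the Nash equilibria or of the rest points. Both come out of it as by-products.

**Corollary 5.1:** *Suppose that $\bar F$ is concave on $X$ and that* (D) *is admissible for $(F-P^*,\mu)$. Then the rest points of* (D), *the Nash equilibria of $(F-P^*,\mu)$, and the efficient states coincide.*

*Proof:* Rest points are equilibria by (NC), and equilibria are efficient by (2). Along the solution from an efficient state $z$, total utility cannot rise. So $h(z)=0$ by Lemma 4.1(*i*), and $g(z)=0$ by (PC). ∎

### 5.2 Continuous Dynamics

Condition (LC) served only to make $h$ continuous. Theorem 3.1 therefore remains true when $g$ is merely continuous and satisfies (FI), (PC), and (NC). Several solutions may then start from the same state, and (GS1) and (GS2) hold for all of them with the same $O'$ and $T$.

### 5.3 Other Social Choice Correspondences

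Suppose that the planner also values the welfare $\overline U^O(x)$ of outside parties, where $\overline U^O$ is $C^1$ on $\overline X$ and $\bar F+\overline U^O$ is concave on $X$. Replace $\overline U(z)$ by $\overline U(z)+\overline U^O(x(z))$, and replace $P^*$ by $P^*-\nabla\overline U^O$. The new objective is concave and equation (1) still holds, so Section 4 applies unchanged. The new scheme thus globally implements the maximizers of the new objective, which is Theorem 5.1 of Sandholm (2005).

## 6. Comparison with Earlier Proofs

The table matches the steps of the two proofs. Result numbers in the middle column refer to the June 2004 manuscript of Sandholm (2005).

| Task | Original proof | Present proof |
|---|---|---|
| Priced payoffs are marginal total utilities | Lemmas 4.3 and 4.4, Proposition 4.5 | Equation (1) |
| Total utility never falls | Lemma A.5, Proposition 4.2 | Lemma 4.1(*i*) |
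| Equilibria are efficient | Proposition 4.1, and the sufficiency of the Kuhn-Tucker conditions | Inequality (2) |
| Solutions converge | Propositions 2.1 and 4.2, and a limit set theorem from Hofbauer and Sigmund (1988) | Implication (3) |
| Lyapunov stability and uniform convergence | Not addressed in the proof | Implication (3) |

The first two rows are the same calculations in both proofs, and we claim no gain there. The gain lies in the last three rows, where the original proof imports two theorems.

The first is the sufficiency theorem for concave programs. Using it requires a Lagrangian, two families of multipliers, and a translation between complementary slackness and best responses. All that the argument needs from this apparatus is inequality (2).

The second states that a strict Lyapunov function confines limit points to rest points. Its usual proof shows that limit sets are invariant, which rests on the continuous dependence of solutions on their initial conditions. Limit set arguments also appear in later work on potential games, such as Mertikopoulos and Sandholm (2018). They give attraction only, so the textbook treatment in Sandholm (2010) calls on a further Lyapunov theorem for stability. Implication (3) replaces both theorems. It follows one solution over one finite interval, which is why it survives the loss of uniqueness in Section 5.2.

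Even the classical direct method, as presented by Khalil (2002), proceeds in two stages. It proves stability first, and then rules out a wrong limiting value of the Lyapunov function by contradiction. Reasoning backward from a state outside $O$ merges these stages and takes no limit.

These are the respects in which our proof is simpler than the earlier ones known to us. The earlier machinery does yield something that ours does not: without concavity, it still shows that solutions approach the set of Nash equilibria. The implementation theorem does not need this fact.

## 7. Conclusion

When total common payoffs are concave, variable externality pricing causes total utility to grow at every inefficient state under any admissible dynamic. Compactness turns this growth into a deadline for reaching any neighborhood of the efficient set, and the same inequality keeps play that starts near this set from straying. The deadline depends on the neighborhood, the type distribution, and the dynamic. Dependence on the dynamic is unavoidable, since multiplying $g$ by a small positive constant slows adjustment while preserving admissibility.
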